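# A Short Regret Proof for Online Portfolio Selection with Group Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who pays for every trade may want a portfolio that occupies few sectors and seldom moves. Das, Johnson, and Banerjee gave an online algorithm for this purpose and stated, without proof, that it has $O(\sqrt T)$ regret for convex losses. In this paper, we prove that theorem with two chains of inequalities and a telescoping sum. The proof covers every convex regularizer and every strongly convex Bregman generator on a bounded convex set. It uses no subgradients of the penalties, no subdifferential calculus, and no auxiliary lemma. We also show by example that the accompanying logarithmic and shifting bounds need correction, and we derive corrected versions from the same inequality.

## 1 Introduction

Concentrating wealth in a few sectors and keeping trades small can both be encouraged by non-smooth penalties. The OLU-GS algorithm of (Das, Johnson, and Banerjee 2014), a paper we refer to as DJB, uses a group norm for the first goal and an $\ell_1$ movement penalty for the second. Its main guarantee, Theorem 1 of DJB, is $O(\sqrt T)$ regret against the best fixed solution, with the cost of movement included.

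The usual analysis of such an update begins with its optimality condition. This brings in a subgradient for each penalty, and the next steps of the proof remove them again.

In this paper, we work with the values of the objective instead. Subtracting one Bregman divergence from the objective leaves a convex function with the same minimizer. Comparing its values at the new iterate and at the comparator gives the regret inequality for one round. The simplification is in length and prerequisites. The underlying ideas are classical, and we credit them in Section 3.1.

The whole proof is in Section 5(a). The rest of Section 5 treats the other two theorems of DJB, and Section 6 gives the counterexamples.

## 2 Online Portfolio Selection

A portfolio over $n$ stocks is a point of the probability simplex $\triangle_n$. On day $t$ the investor commits to $\mathbf p_t$ and then sees the vector $\mathbf x_t$ of positive price relatives. Wealth is multiplied by $\langle\mathbf p_t,\mathbf x_t\rangle$, so the natural loss is $f_t(\mathbf p)=-\log\langle\mathbf p,\mathbf x_t\rangle$. If the entries of $\mathbf x_t$ are within a factor $\kappa$ of one another, then $\|\nabla f_t\|_2^2\le n\kappa^2$ on $\triangle_n$.

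## 3 Portfolio Selection with Group Sparsity

Sectors partition the stocks into groups $g$ with weights $w_g>0$. The group penalty of DJB is $\lambda_1\Omega(\mathbf p)=\lambda_1\sum_g w_g\|\mathbf p_{|g}\|_2$.

### 3.1 Related Work

Lazy portfolio updates without the group penalty appear in (Das, Johnson, and Banerjee 2013). DJB defer their proofs to a longer version. We have not examined the thesis (Das 2014), which may contain them.

The closest argument is the analysis of composite objective mirror descent (Duchi et al. 2010). Adapted to lazy updates, it has five steps:

1. Obtain an optimality condition from the subdifferential sum rule.
2. Apply the subgradient inequalities of the two penalties.
3. Apply the three-point identity for Bregman divergences.
4. Use convexity of the loss and complete a square.
5. Sum over the rounds.

We keep steps 4 and 5, and replace steps 1–3 by the single line (5) below.

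General frameworks also handle time-varying penalties. One reduces mirror descent to follow-the-regularized-leader (McMahan 2014). Another combines a regret decomposition with a forward regret theorem, using directional derivatives in place of subgradients (Joulani, György, and Szepesvári 2017). Our proof needs neither framework. Movement costs are studied for other algorithms in (Zhao et al. 2021; Mhaisen and Iosifidis 2026).

The conclusion of (5) is the known three-point *inequality* (Chen and Teboulle 1993; Tseng 2008). Moving a minimizer along a chord is the classical way to derive a variational inequality (Ekeland and Temam 1976, Chapter II). We claim neither as new. Our saving is over proofs that include steps 1–3. A proof that cites the three-point inequality is essentially ours with (5) omitted.

### 3.2 Problem Formulation

In round $t$ the learner chooses $\mathbf p_t$ in a convex set $\mathcal P\subset\mathbb R^n$ and then observes a convex loss $f_t$. Given a regularizer $r$ and a weight $\lambda_2\ge0$, the cost of a sequence is

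$$C(\mathbf p_{1:T})=\sum_{t=1}^T\big[f_t(\mathbf p_t)+r(\mathbf p_t)\big]+\lambda_2\sum_{t=1}^{T-1}\|\mathbf p_{t+1}-\mathbf p_t\|_1. \tag{1}$$

As in Theorem 1 of DJB, the regret against a fixed $\mathbf u\in\mathcal P$ is

$$R_T(\mathbf u)=\sum_{t=1}^T\big[f_t(\mathbf p_t)+r(\mathbf p_t)+\lambda_2\|\mathbf p_{t+1}-\mathbf p_t\|_1-f_t(\mathbf u)-r(\mathbf u)\big]. \tag{2}$$

The *shifting* regret against a sequence $\mathbf u_{1:T}$ is $C(\mathbf p_{1:T})-C(\mathbf u_{1:T})$.

## 4 Online Lazy Updates with Group Sparsity

Let $\mathbf g_t$ be a (sub)gradient of $f_t$ at $\mathbf p_t$, and let $d_\phi(\mathbf p,\mathbf q)=\phi(\mathbf p)-\phi(\mathbf q)-\langle\nabla\phi(\mathbf q),\mathbf p-\mathbf q\rangle$. For a step size $\eta>0$, the next iterate $\mathbf p_{t+1}$ minimizes over $\mathcal P$ the function

$$M_t(\mathbf p)=f_t(\mathbf p_t)+\langle\mathbf g_t,\mathbf p-\mathbf p_t\rangle+r(\mathbf p)+\lambda_2\|\mathbf p-\mathbf p_t\|_1+\tfrac1\eta d_\phi(\mathbf p,\mathbf p_t). \tag{3}$$

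This is update (19) of DJB, divided by $\eta$ and shifted by a constant. The update presupposes that the minimizers exist and that $\phi$ is differentiable at the iterates. OLU-GS is the case $\mathcal P=\triangle_n$, $r=\lambda_1\Omega$, $\phi=\frac12\|\cdot\|_2^2$.

We make explicit the usual conventions of mirror descent, which DJB leave unstated.

- **(A1)** The regularizer $r:\mathcal P\to\mathbb R$ is convex, and $B=r(\mathbf p_1)-\inf_{\mathcal P}r$ is finite.
- **(A2)** The generator $\phi$ is strongly convex: $d_\phi(\mathbf p,\mathbf p_t)\ge\frac\alpha2\|\mathbf p-\mathbf p_t\|_2^2$ for all $\mathbf p\in\mathcal P$ and all $t$, where $\alpha>0$.
- **(A3)** The set $\mathcal P$ has $\ell_1$ diameter at most $D$, and $d_\phi(\cdot,\mathbf p_1)\le H$ on $\mathcal P$.

Strong convexity in another norm only changes $\alpha$. OLU-GS satisfies all three conditions, with $B\le\lambda_1\max_g w_g$, $\alpha=1$, $D=2$ and $H=1$. Section 6.1 shows that the theorem fails if (A2) or (A3) is dropped.

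## 5 Analysis

Throughout this section we assume (A1)–(A3) and, as DJB do, $\|\mathbf g_t\|_2^2\le G$.

**(a) General Convex Functions:** The following is Theorem 1 of DJB, with explicit constants.

**Theorem 1** *Let $\{\mathbf p_t\}$ be generated by (3). For every $\mathbf u\in\mathcal P$,*

$$R_T(\mathbf u)\le\frac H\eta+\frac{\eta GT}{2\alpha}+\lambda_2DT+B. \tag{4}$$

*In particular, $\eta\propto1/\sqrt T$ and $\lambda_2\propto1/\sqrt T$ give $R_T(\mathbf u)\le O(\sqrt T)$.*

*Proof.* Fix $t$, write $\mathbf q=\mathbf p_{t+1}$, and put $K=M_t-\frac1\eta d_\phi(\cdot,\mathbf q)$. The two copies of $\phi$ cancel, so $K$ is convex. For $\mathbf q_s=\mathbf q+s(\mathbf u-\mathbf q)$ with $0<s\le1$, convexity and $M_t(\mathbf q_s)\ge M_t(\mathbf q)$ give

$$K(\mathbf u)-K(\mathbf q)\ \ge\ \frac{K(\mathbf q_s)-K(\mathbf q)}{s}\ \ge\ -\frac{d_\phi(\mathbf q_s,\mathbf q)}{\eta s}. \tag{5}$$

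The last term tends to $0$ as $s\downarrow0$, by the definition of $\nabla\phi(\mathbf q)$. Hence

$$\begin{aligned}
&f_t(\mathbf p_t)+r(\mathbf p_{t+1})+\lambda_2\|\mathbf p_{t+1}-\mathbf p_t\|_1-\frac{\eta G}{2\alpha}\ \le\ K(\mathbf q)\ \le\ K(\mathbf u)\\
&\qquad\le\ f_t(\mathbf u)+r(\mathbf u)+\lambda_2\|\mathbf u-\mathbf p_t\|_1+\frac{d_\phi(\mathbf u,\mathbf p_t)-d_\phi(\mathbf u,\mathbf p_{t+1})}{\eta}.
\end{aligned} \tag{6}$$

The first inequality uses (A2) and $\langle\mathbf g_t,\mathbf v\rangle+\frac{\alpha}{2\eta}\|\mathbf v\|_2^2\ge-\frac{\eta}{2\alpha}\|\mathbf g_t\|_2^2$ with $\mathbf v=\mathbf q-\mathbf p_t$. The last uses convexity of $f_t$.

Now sum (6) over $t$. The divergences telescope to at most $H/\eta$, and each $\|\mathbf u-\mathbf p_t\|_1$ is at most $D$. Replacing $\sum_t r(\mathbf p_{t+1})$ by $\sum_t r(\mathbf p_t)$ costs $r(\mathbf p_1)-r(\mathbf p_{T+1})\le B$. This gives (4). ∎

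**(b) Strongly Convex Functions:** Suppose that $f_t(\mathbf p)\ge f_t(\mathbf p_t)+\langle\mathbf g_t,\mathbf p-\mathbf p_t\rangle+\frac\beta2\|\mathbf p-\mathbf p_t\|_2^2$ on $\mathcal P$. Theorem 2 of DJB asserts $O(\log T)$ regret for every $\lambda_2<\beta/4$. This is false for fixed $\lambda_2>0$ (Section 6.2). For the Euclidean update of OLU-GS, the summation argument of (Hazan, Agarwal, and Kale 2007) gives the following replacement.

**Theorem 2** *Let $\phi=\frac12\|\cdot\|_2^2$, let each $f_t$ be $\beta$-strongly convex, and use $\eta_t=2/(\gamma t)$ in (3), where $0<\gamma<2\beta$. For every $\mathbf u\in\mathcal P$,*

$$R_T(\mathbf u)\le\frac G\gamma(1+\log T)+\frac{n\lambda_2^2}{2\beta-\gamma}\,T+B. \tag{7}$$

*In particular, the regret is $O(\log T)$ when $\lambda_2^2=O(\log T/T)$.*

*Proof.* Let $\delta_t=\|\mathbf u-\mathbf p_t\|_2$. Inequality (6) holds with $\eta=\eta_t$, and strong convexity lets us subtract $\frac\beta2\delta_t^2$ from its right end. The divergence terms sum to

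$$\sum_{t=1}^T\frac{\gamma t}4(\delta_t^2-\delta_{t+1}^2)\le\frac\gamma4\sum_{t=1}^T\delta_t^2.$$

Since $\|\mathbf u-\mathbf p_t\|_1\le\sqrt n\,\delta_t$, we obtain

$$R_T(\mathbf u)\le B+\sum_{t=1}^T\frac G{\gamma t}+\sum_{t=1}^T\Big[\lambda_2\sqrt n\,\delta_t-\frac{2\beta-\gamma}4\,\delta_t^2\Big].$$

Each bracket is at most $n\lambda_2^2/(2\beta-\gamma)$. ∎

**(c) Shifting Bounds:** Let $L=\sum_{t<T}\|\mathbf u_{t+1}-\mathbf u_t\|_1$, and suppose that $\|\nabla\phi(\mathbf p_{t+1})\|_\infty\le\zeta$. Theorem 3 of DJB asserts shifting regret $O(\sqrt T)+\zeta L$ against the minimizer of (1). It does not restate the parameters, and with those of Theorem 1 it is false (Section 6.3). The standard tracking argument (Herbster and Warmuth 2001; Zinkevich 2003) gives $\zeta L/\eta$ in place of $\zeta L$.

**Theorem 3** *Let $\{\mathbf p_t\}$ be generated by (3), with $\|\nabla\phi(\mathbf p_{t+1})\|_\infty\le\zeta$ for all $t$. For every sequence $\mathbf u_{1:T}$ in $\mathcal P$,*

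$$C(\mathbf p_{1:T})-C(\mathbf u_{1:T})\le\frac{H+\phi(\mathbf u_T)-\phi(\mathbf u_1)+\zeta L}{\eta}+\frac{\eta GT}{2\alpha}+\lambda_2DT+B. \tag{8}$$

*Proof.* Sum (6) with $\mathbf u=\mathbf u_t$. For $t<T$,

$$d_\phi(\mathbf u_{t+1},\mathbf p_{t+1})-d_\phi(\mathbf u_t,\mathbf p_{t+1})\le\phi(\mathbf u_{t+1})-\phi(\mathbf u_t)+\zeta\|\mathbf u_{t+1}-\mathbf u_t\|_1,$$

so the divergence terms total at most the first fraction in (8). The other terms are bounded as in Theorem 1. Omitting the learner's last move and charging the comparator $\lambda_2L$ only decrease the left side. ∎

## 6 Examples and Results

All the examples have $r=0$ and bounded gradients. We write $h=\eta(1-\lambda_2)$.

### 6.1 Effect of the Assumptions

Take $n=1$, $p_1=0$, $f_t(p)=g_tp$ and $\eta=\lambda_2=1/\sqrt T$. In both cases below, $0$ is a best fixed solution and has zero loss.

**(a) Without strong convexity:** Let $\mathcal P=[0,1]$ and $\phi(p)=p^4/4$, with $T$ even and $g_t=(-1)^t$. The iterates alternate between $0$ and $h^{1/3}$. The regret is at least $Th^{1/3}/2$, which is of order $T^{5/6}$.

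**(b) Without boundedness:** Let $\mathcal P=[0,\infty)$, $\phi(p)=p^2/2$ and $T=3m$. Let $g_t$ equal $-1$, then $\lambda_2$, then $1$, for $m$ rounds each. The iterate climbs to $mh$ in steps of $h$, rests there, and descends again. The first and third phases together have loss $mh\ge0$. The second has loss $\lambda_2m^2h=(1-\lambda_2)T/9$, so the regret is linear.

### 6.2 Effect of a Fixed $\lambda_2$

Take $\mathcal P=\triangle_2$, $\phi=\frac12\|\cdot\|_2^2$, $\mathbf p_1=(\frac12,\frac12)$ and $\mathbf e=(1,-1)$. For $0<\lambda_2<\beta/4$, set

$$\mathbf u=\mathbf p_1+\frac{\lambda_2}{\beta}\mathbf e\in\triangle_2,\qquad f_t(\mathbf p)=\frac\beta2\|\mathbf p-\mathbf u\|_2^2.$$

The gradient at $\mathbf p_1$ is $-\lambda_2\mathbf e$, and $-\lambda_2\langle\mathbf e,\mathbf v\rangle+\lambda_2\|\mathbf v\|_1\ge0$ for all $\mathbf v$. The portfolio therefore never leaves $\mathbf p_1$, whatever the step sizes, and

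$$R_T(\mathbf u)=\lambda_2^2T/\beta.$$

Thus the condition $\lambda_2^2=O(\log T/T)$ in Theorem 2 is also necessary in the range $\lambda_2<\beta/4$.

### 6.3 Switching Stocks

Keep $\mathcal P$, $\phi$, $\mathbf p_1$ and $\mathbf e$ from Section 6.2, so that $\zeta=1$. Let $\eta=a/\sqrt T$ and $\lambda_2=b/\sqrt T$ with $a,b>0$, and take $T$ large enough that $\eta\le\frac14$ and $\lambda_2<1$. Let $f_t(\mathbf p)=\sigma_t\langle\mathbf e,\mathbf p\rangle$, where $\sigma_t$ starts at $-1$ and changes sign every $m=\lfloor1/(4\eta)\rfloor$ rounds.

Writing $\mathbf p_t=\mathbf p_1+z_t\mathbf e$, the update is $z_{t+1}=z_t-\sigma_th$. Hence $0\le z_t\le\frac14$ and $C(\mathbf p_{1:T})\ge-T/2$.

The sequence of best vertices has the least possible loss, $-1$, in every round, and its path length is at most $2T/m$. A minimizer of (1) therefore has cost at most $-T+2\lambda_2T/m=-T+O(1)$. Since its losses are at least $-1$, its path length satisfies $L\le2T/m=O(\sqrt T)$. The shifting regret is thus at least $T/2-O(1)$, while the bound stated by DJB is $O(\sqrt T)$.

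## 7 Conclusion

In this paper, we have proved the $O(\sqrt T)$ regret bound for lazy composite updates by comparing two values of one convex function. The resulting inequality (6) shows that laziness costs at most $\lambda_2\|\mathbf u-\mathbf p_t\|_1$ per round. This cost is harmless when $\lambda_2\propto1/\sqrt T$, but a fixed $\lambda_2$ can cause linear regret even for strongly convex losses. The same inequality yields corrected logarithmic and shifting bounds.
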